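# Averaged Scenarios and the Moments of Optimal Values in Two Stage Problems with Random Quadratic Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator obtained by solving a two stage quadratic program at the average of $N$ sampled scenarios. The second stage has $m$ variables and $l>m$ constraints. We assume that the data are bounded, that the constraint matrix has a bounded conditional density, and that the Hessian has a fixed null space and nonzero eigenvalues bounded away from zero. We show that if the averaged second stage problems are almost surely solvable, their optimal values have moments up to an explicit order, which cannot be improved. For a positive definite Hessian the critical order is $(m+1)/4$ for one scenario and $(m+N-1)/2$ for $N\ge2$ scenarios. In this case, solvability of the averaged problems forces the classical SAA optimal value to obey a central limit theorem when $m\ge8$, but not when $m\le7$. Sharp thresholds are also obtained for singular Hessians and for linear recourse.

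**Key words:** quadratic programming, two stage program, random recourse, SAA estimator, tail exponent, Macbeath region.

## 1 Introduction

Consider the problem

$$
\nu^*=\min_{x\in X}\ g(x)+\mathbb E\,\theta(x,\xi),\qquad 
\theta(x,\xi)=\inf_{y\in\mathbb R^m}\Big\{c^Ty+\tfrac12y^TGy:\ Ay+Bx\ge b\Big\}, \tag{1.1}
$$

where $\xi=(c,G,A,B,b)$ is random, $G\succeq0$ and $A\in\mathbb R^{l\times m}$. An i.i.d. sample $\xi^1,\dots,\xi^N$ with mean $\hat\xi_N$ gives two estimators,

$$
\hat\nu_N=\min_{x\in X}\ g(x)+\theta(x,\hat\xi_N),\qquad 
\tilde\nu_N=\min_{x\in X}\ g(x)+\frac1N\sum_{i=1}^N\theta(x,\xi^i).
$$

The second is the classical sample average approximation (SAA). The first was studied by Zhang, Zhang, Zhang and Duan [14], who derived a limit law from regularity conditions at the mean of $\xi$. Such conditions do not control the rare samples for which $\hat\xi_N$ is nearly infeasible or nearly unbounded. They therefore leave open whether $\hat\nu_N$ has a mean or a variance. They also leave open the asymptotics of $\tilde\nu_N$, a question raised in [14].

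The difficulty comes from the random matrix $A$. Walkup and Wets [13] already distinguished almost sure feasibility from finiteness of the expected cost. Römisch and Wets [9] obtained stability results for random recourse under a Lipschitz-type condition on the dual feasible sets. The central limit theorems of Shapiro, Dentcheva and Ruszczyński [10, Theorem 5.7] and of Krätschmer [5] assume a square integrable Lipschitz modulus or envelope.

Condition numbers do not supply this integrability. Renegar [7] bounded the size of solutions in terms of the reciprocal distance to ill-posedness, but smoothed analysis, for example that of Bürgisser and Amelunxen [1], gives tail bounds of order roughly $1/t$. Gregoratti and Maran [2] showed that for square matrices with i.i.d. rows the norm of the inverse never has a lighter tail.

In this paper, we ask what follows from the mere fact that the objective defining $\hat\nu_N$ is almost surely finite. The existence of finite-sample moments is a classical question for econometric estimators (see Kinal [4]), but we know of no treatment of it for $\hat\nu_N$.

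We assume that the data are bounded, that $l>m$, that $A$ has a bounded density in the sense of Assumption 2.2, and that $G$ is bounded below by a positive multiple of its mean. No independence between entries is needed. Let $\kappa=\dim\ker\mathbb EG$. Put $\chi=1$ if $G=0$ and $\chi=2$ otherwise, and define

$$
\alpha_1=\frac{m+1}2,\qquad \alpha_N=m+N-1\ \ (N\ge2),\qquad \beta_N=\frac{N(\kappa+1)}2 . \tag{1.2}
$$

We prove that the positive part of $\theta(x,\hat\xi_N)$ has all moments of order below $\alpha_N/\chi$, uniformly in $x$. The negative part is bounded if $\kappa=0$, and otherwise has all moments of order below $\beta_N/\chi$. Neither exponent can be improved. Thus the second scenario doubles $\alpha_N$, and each further scenario adds only one.

The case $N=1$ concerns the true recourse cost and gives the following exact thresholds.

| Hessian | finite expected cost is guaranteed iff | the $\sqrt N$ limit theorem for $\tilde\nu_N$ is guaranteed iff |
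|---|---|---|
| $\kappa=0$ | $m\ge4$ | $m\ge8$ |
| $0<\kappa<m$ | $\kappa\ge4$ | $\kappa\ge8$ |
| $G=0$ | $m\ge2$ | $m\ge4$ |

The reason is geometric. Averaging fills out the convex hull of the support, so this hull must avoid the infeasible data. The boundary of the infeasible data is saddle-shaped, and a convex set can come close to it only on a set of small volume. When the support is itself convex, our hypothesis is just almost sure solvability of the second stage.

Section 2 proves the volume estimate. Section 3 derives the tail bounds and shows that they are sharp. Section 4 treats the limit laws of the two estimators.

## 2 Size of primal and dual feasible points

In this section we estimate how often the second stage problem, or its dual, has only large feasible points. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. The letter $C$ denotes a positive constant that may change from line to line and does not depend on $N$, $t$ or $\varepsilon$. Let $\zeta=(c,G,B,b)$.

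**Assumption 2.1.** *The set $X$ is nonempty, compact and convex, $g$ is continuous and convex, and $l>m$.*

**Assumption 2.2.** *The vector $\xi$ is bounded, and:*

**A1** *The law of $(A,\zeta)$ is at most $L\cdot\mathrm{Leb}\otimes\pi$ for some constant $L$ and some probability measure $\pi$.*

**A2** *There is $\gamma_0>0$ such that $G\succeq\gamma_0\,\mathbb EG$ almost surely.*

**Assumption 2.3.** *One of the following holds:*

(i) *for infinitely many $N$, $\theta(x,\hat\xi_N)$ is almost surely finite for each $x\in X$;*

(ii) *the support of $\xi$ is convex, and $\theta(x,\xi)$ is almost surely finite for each $x\in X$.*

Condition A1 holds if $A$ has a bounded conditional density given $\zeta$, or if $\xi$ has a bounded joint density. Condition A2 holds if $G$ is deterministic or uniformly positive definite.

Let $\mathcal D$ be the convex hull of the support of $\xi$, and let the columns of $V$ form an orthonormal basis of $\ker\mathbb EG$. Since $V^TGV\succeq0$ has mean zero, A2 shows that on $\mathcal D$ we have $\ker G=\operatorname{Range}V$ and the pseudoinverse $G^\dagger$ is bounded. Define

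$$
\Xi=\big\{(A,\zeta):\ A\in\operatorname{int}\{A':(A',\zeta)\in\mathcal D\}\big\}.
$$

This is a convex Borel set. It has probability one by A1, because boundaries of convex sets are Lebesgue null.

**Proposition 2.1.** *Let Assumptions 2.1–2.3 hold. For every $\xi\in\Xi$ and $x\in X$, both systems*

$$
Ay\ge b-Bx\qquad\text{and}\qquad V^TA^T\lambda=V^Tc,\ \ \lambda\ge0 \tag{2.1}
$$

*are solvable.*

**Proof.** Let $O$ be an open set meeting $\mathcal D$. Approximating the weights of a convex combination by multiples of $1/N$ shows that $\mathbb P(\hat\xi_N\in O)>0$ for all large $N$. If the support is convex, this holds for $N=1$. Hence $\theta(x,\cdot)$ cannot be infinite on a nonempty relatively open subset of $\mathcal D$.

Suppose the first system is unsolvable. Farkas' lemma gives $\lambda\ge0$ with $A^T\lambda=0$ and $\lambda^T(b-Bx)>0$. Choose $\lambda'>0$ close to $\lambda$. Since $l>m$, there is $A'$ close to $A$, of rank $m$, with $A'^T\lambda'=0$. By the definition of $\Xi$ we may assume $(A',\zeta)\in\mathcal D$. The left null space varies continuously near a matrix of full column rank. So all data near $(A',\zeta)$ have a positive Farkas certificate, and $\theta(x,\cdot)=+\infty$ there. This is a contradiction.

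Suppose the second system is unsolvable. Then some $d\in\operatorname{Range}V$ satisfies $Ad\ge0$ and $c^Td<0$. For small $\tau>0$, the matrix $A'=A+\tau\mathbf 1d^T$ satisfies $A'd>0$ and $(A',\zeta)\in\mathcal D$. For all nearby data in $\mathcal D$ the objective tends to $-\infty$ along $d$, which is again a contradiction. □

Let $\rho_P(\xi)$ be the supremum over $x\in X$ of the least $\ell_1$-norm of a solution of the first system in (2.1). Let $\rho_D(\xi)$ be the least $\ell_1$-norm of a solution of the second, with $\rho_D=0$ if $\kappa=0$. If $\lambda$ solves the second system, then $c-A^T\lambda\in\operatorname{Range}G$. Weak duality for the restricted Wolfe dual of [14] gives

$$
\theta(x,\xi)\ge\lambda^T(b-Bx)-\tfrac12(c-A^T\lambda)^TG^\dagger(c-A^T\lambda).
$$

Therefore

$$
-C(1+\rho_D(\xi))^\chi\le\theta(x,\xi)\le C(1+\rho_P(\xi))^\chi,\qquad x\in X,\ \xi\in\Xi. \tag{2.2}
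$$

For $\xi\in\Xi$, the function $\theta(\cdot,\xi)$ is piecewise linear-quadratic and is continuous on $X$ [8, Propositions 10.21 and 11.32].

To estimate $\rho_P$ and $\rho_D$ we need two lemmas. In the rest of this section, $C$ depends only on the dimensions.

**Lemma 2.1.** *Let $Q\subset\mathbb R^k$ be a box with side lengths $\delta_1,\dots,\delta_k\in(0,1]$. Let $\mathcal C$ be a convex set of triples $(a,U,\mu)\in\mathbb R^r\times[-1,1]^{r\times k}\times Q$ on which $F=a+U\mu$ does not vanish. Then*

$$
\operatorname{vol}\{(a,U,\mu)\in\mathcal C:|F|\le\eta\}\le C\eta^r\operatorname{vol}(Q)\prod_{j=1}^k\min\{1,\eta/\delta_j\}^{1/2}.
$$

**Proof.** Let $\mu^0$ be the lower corner of $Q$. Put $w=F/|F|$, $u_j=(\mu_j-\mu_j^0)/\delta_j$ and $U^0=U-wu^T$. The map $(a,U,\mu)\mapsto(F,U^0,\mu)$ is a composition of two shears, so it preserves volume. The entries of $U^0$ lie in $[-2,2]$.

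Take two points of $\mathcal C$ with the same $F$ and $U^0$, and let $\Delta U$ and $\Delta\mu$ be the differences of their components. At parameter $\tau$ on the segment between them, $a+U\mu$ equals

$$
F-\tau(1-\tau)\Delta U\Delta\mu=\Big(|F|-\tau(1-\tau)\sum_j\Delta\mu_j^2/\delta_j\Big)w .
$$

This never vanishes, so $\sum_j\Delta\mu_j^2/\delta_j<4|F|$. Thus, for fixed $(F,U^0)$ with $|F|\le\eta$, each $\mu_j$ lies in an interval of length $\min\{\delta_j,2\sqrt{\eta\delta_j}\}$. Fubini's theorem gives the claim. □

For a convex set $K$ of matrices and $M\in K$, let

$$
W(M)=\{\Delta:M+\Delta\in K,\ M-\Delta\in K\}.
$$

This is the Macbeath region [6] of $K$ at $M$, translated to the origin. It is convex and symmetric.

**Lemma 2.2.** *Let $K$ be a convex subset of the unit ball of $\mathbb R^{q\times p}$, let $M\in K$, and let $\Gamma\subset\mathbb R^p$ be closed. Suppose that $\|\lambda\|_\infty=|\lambda_i|=1$ and $\operatorname{dist}(M^T\lambda,\Gamma)\le\eta$. Let $T$ be a set of row indices with $i\notin T$, and let $\delta_j\in(0,1]$ for $j\in T$. Suppose that $M'^T(\lambda+u)\notin\Gamma$ whenever $M'\in K$ and $u$ is supported on $T$ with $|u_j|\le\delta_j$. Then*

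$$
\operatorname{vol}W(M)\le C\eta\prod_{j\in T}\min\{1,\eta/\delta_j\}^{1/2}.
$$

**Proof.** Write $M^T\lambda=z+\tau w$ with $z\in\Gamma$, $|w|=1$ and $0<\tau\le\eta$. For $v\in\mathbb R$ and $s\in\mathbb R^q$ supported on $T$, put $u_j=\delta_js_j$ on $T$, $u_j=0$ elsewhere, and

$$
\Delta(v,s)=-sw^T+\lambda_ie_i\big[(s^T\lambda-v)w-M^Tu\big]^T .
$$

This map is linear and injective, and its norm is at most $C$. Let $E$ be its range. We have $\Delta^T\lambda=-vw-M^Tu$ and $\Delta^Tu=-(s^Tu)w$, so

$$
(M+\Delta)^T(\lambda+u)=z+\Big(\tau-v-\sum_j\delta_js_j^2\Big)w .
$$

If $\Delta(v,s)\in W(M)$, then $|\Delta|\le1$. Row $j\in T$ of $\Delta$ is $-s_jw^T$, so $|s_j|\le1$. The hypothesis then gives $v+\sum_j\delta_js_j^2\ne\tau$. The set of such $(v,s)$ is convex and symmetric and contains $0$. Hence $|v|+\sum_j\delta_js_j^2<\tau$ on it.

It follows that the volume of $W(M)\cap E$ within $E$ obeys the stated bound. Any parallel section $S$ of $W(M)$ satisfies $\frac12(S-S)\subset W(M)\cap E$, so it obeys the bound too. Since $W(M)$ lies in the unit ball, Fubini's theorem completes the proof. □

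We apply the lemmas to two types of systems with $M\in\mathbb R^{q\times p}$:

- **(In)** $My\ge h$. Here put $\Lambda=\mathbb R^q_+$ and $\Gamma=\{0\}$.
- **(Eq)** $My=h$, $y\ge0$, with $q\le p$. Here put $\Lambda=\mathbb R^q$ and $\Gamma=-\mathbb R_+^p$.

Either system is unsolvable exactly when some $\lambda\in\Lambda$ satisfies $M^T\lambda\in\Gamma$ and $h^T\lambda>0$. Let $\rho(M,h)$ be the least $\ell_1$-norm of a solution.

**Theorem 2.1.** *Let $K$ be a convex subset of the unit ball of $\mathbb R^{q\times p}$, and let $H$ be any nonempty subset of the $\ell_1$-unit ball of $\mathbb R^q$. Suppose the system is solvable for all $M\in K$ and $h\in H$. Put $\rho(M)=\sup_{h\in H}\rho(M,h)$. Then for $N\ge1$ and $0<\varepsilon\le1/3$,*

$$
\int_{\{M\in K:\ \rho(M)>2/\varepsilon\}}\big(\operatorname{vol}W(M)\big)^{N-1}dM\le C^N\psi_N(\varepsilon).
$$

*For type* (Eq), *$\psi_N(\varepsilon)=\varepsilon^{N(q+1)/2}$. For type* (In),

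$$
\psi_1(\varepsilon)=\varepsilon^{(p+1)/2},\qquad \psi_2(\varepsilon)=\varepsilon^{p+1}\log^{p-1}(1/\varepsilon),\qquad \psi_N(\varepsilon)=\varepsilon^{p+N-1}\ \ (N\ge3).
$$

**Proof.** Discarding a null set, we consider only matrices of full rank. Let $M\in K$ and $h\in H$ satisfy $\rho(M,h)>2/\varepsilon$.

*Step 1: an approximate certificate.* By linear programming duality, $\rho(M,h)$ is the maximum of $h^T\lambda$ over $\lambda\in\Lambda$, subject to $\|M^T\lambda\|_\infty\le1$ for (In) and to $M^T\lambda\le\mathbf 1$ for (Eq). The maximum is attained at a vertex $\lambda\ne0$. Let $I$ be the support of $\lambda$ for (In), and the set of all rows for (Eq). There is a set $J$ of active columns such that $M_{IJ}$ is square and nonsingular. Write $|I|=|J|=k+1$.

Rescale $\lambda$ so that $\|\lambda\|_\infty=|\lambda_i|=1$, and let $\eta_0$ be the scaling factor. Then $(M^T\lambda)_j=\pm\eta_0$ for $j\in J$, and $2\eta_0/\varepsilon<h^T\lambda\le1$. Choose $\delta\in\{\frac12,\frac14,\dots\}$ with $\delta<h^T\lambda\le2\delta$. Then $\eta_0<\varepsilon\delta$. Put $\eta=\sqrt p\,\varepsilon\delta$, so that $\operatorname{dist}(M^T\lambda,\Gamma)\le\eta$.

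Let $\mu\in\mathbb R^k$ consist of the entries of $\lambda$ indexed by $I\setminus\{i\}$. We write $\lambda(\mu')$ for the vector obtained by replacing these entries by $\mu'$.

*Step 2: boxes.* For (Eq), cut $[-1,1]$ into intervals of length $\delta$, and give each the weight $\omega=1$. For (In), cut each interval $(\omega,2\omega]$, $\omega\in\{\frac12,\frac14,\dots\}$, into intervals of length $\delta\omega$, and give each of these the weight $\omega$. Let $Q$ be a product of such intervals containing $\mu$. Its sides are $\delta_j=\delta\omega_j$.

If $|\mu'_j-\mu_j|\le\delta_j$ for all $j$, then $\lambda(\mu')\in\Lambda$ and $h^T\lambda(\mu')\ge h^T\lambda-\delta>0$. Solvability on $K$ therefore gives

$$
M'^T\lambda(\mu')\notin\Gamma\qquad\text{for all }M'\in K. \tag{2.3}
$$

In particular, (2.3) holds for all $\mu'\in Q$. Lemma 2.2 also applies, and gives

$$
\operatorname{vol}W(M)\le C\varepsilon\delta\prod_j\min\{1,\varepsilon/\omega_j\}^{1/2}. \tag{2.4}
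$$

*Step 3: volume of a class.* Group the matrices into classes according to $\delta$, $Q$, and the finitely many choices of $I$, $J$, $i$, $\lambda_i$ and the signs of $(M^T\lambda)_J$. Fix a nonempty class and an index $j_0\in J$.

For $j\in J\setminus\{j_0\}$, replace the column $M_j$ by $M_j-\sigma_jM_{j_0}$, where $\sigma_j=(M^T\lambda)_j/(M^T\lambda)_{j_0}=\pm1$. For (Eq), also replace $M_j$ by $M_j-M_{j_0}$ for $j\notin J$. The map $M\mapsto\widetilde M$ so defined is linear and preserves volume. For matrices in the class, $(\widetilde M^T\lambda)_j=0$ for $j\in J\setminus\{j_0\}$. For (Eq) we also have

$$
(\widetilde M^T\lambda(\mu))_j\le0,\qquad j\notin J. \tag{2.5}
$$

The block $\widetilde M_{I,J\setminus\{j_0\}}$ has rank $k$. Let $f^T$ be its row $i$, and let $D$ be the remaining $k\times k$ block. Then $\lambda_if+D^T\mu=0$, so $D$ is nonsingular.

Let $R=\{j_0\}\cup J^c$ for (In) and $R=\{j_0\}$ for (Eq), and put $r=|R|$. The columns in $R$ have not been changed. With $a=\lambda_i(M_{iR})^T$ and $U=(M_{I\setminus\{i\},R})^T$, we have

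$$
(M^T\lambda)_R=a+U\mu,\qquad |a+U\mu|\le\eta .
$$

Now freeze all entries of $\widetilde M$ except those in $a$, $U$ and $f$, with $D$ nonsingular. Use $\mu$ as a variable in place of $f=-\lambda_iD^T\mu$. The Jacobian is $|\det D|\le C$, and $M$ becomes an affine function of $(a,U,\mu)$.

Let $\mathcal C$ be the set of triples for which $M\in K$, $\mu\in Q$ and, for (Eq), (2.5) holds. This set is convex, because (2.5) involves only $\mu$ and frozen columns. If $a+U\mu$ vanished at a point of $\mathcal C$, we would have $M^T\lambda(\mu)\in\Gamma$ there, contrary to (2.3).

We apply Lemma 2.1 and integrate over the frozen entries, which are bounded. The class is thus contained in a measurable set of volume at most

$$
C(\varepsilon\delta)^r\operatorname{vol}(Q)\prod_j\min\{1,\varepsilon/\omega_j\}^{1/2}. \tag{2.6}
$$

*Step 4: summation.* Multiply (2.6) by the $(N-1)$st power of (2.4), and sum first over $Q$ and then over $\delta$. For each of the finitely many remaining choices we obtain at most $C^N\varepsilon^{r+N-1}\Sigma_N^k$, where

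$$
\Sigma_N=2\varepsilon^{N/2}\ \text{ for (Eq)},\qquad \Sigma_N=\sum_{n\ge1}2^{-n}\min\{1,2^n\varepsilon\}^{N/2}\ \text{ for (In)}.
$$

For (Eq) we have $r=1$ and $k=q-1$, which gives the claim. For (In) we have $r=p-k$ and $0\le k\le p-1$. The claim then follows from $\Sigma_1\le C\sqrt\varepsilon$, $\Sigma_2\le C\varepsilon\log(1/\varepsilon)$, and $\Sigma_N\le\Sigma_3\le C\varepsilon$ for $N\ge3$. □

## 3 Integrability of the optimal value function

In this section we turn the volume estimate into tail bounds and show that the exponents (1.2) are exact.

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold. There is $C$ such that, for all $N\ge1$ and $t\ge C$,*

$$
\mathbb P\Big(\sup_{x\in X}\theta(x,\hat\xi_N)>t^\chi\Big)\le(CN^{lm})^N\,t^{-\alpha_N}\ell_N(t), \tag{3.1}
$$

$$
\mathbb P\Big(\inf_{x\in X}\theta(x,\hat\xi_N)<-t^\chi\Big)\le(CN^{lm})^N\,t^{-\beta_N}. \tag{3.2}
$$

*Here $\ell_2(t)=\log^{m-1}t$ and $\ell_N(t)=1$ for $N\ne2$. If $\kappa=0$, the probability in (3.2) is zero.*

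**Proof.** By (2.2), it suffices to bound the tails of $\rho_P(\hat\xi_N)$ and $\rho_D(\hat\xi_N)$. We divide both sides of each system in (2.1) by a large constant. This does not change the solutions, and it gives the normalization required in Theorem 2.1.

For $\rho_P$ we use type (In), with $M$ the scaled matrix $A$, $p=m$ and $H$ the scaled set $\{b-Bx:x\in X\}$. For $\rho_D$ and $\kappa\ge1$ we use type (Eq), with $M$ the scaled matrix $(AV)^T$, $q=\kappa$ and $H$ the scaled singleton $\{V^Tc\}$. In the second case we complete $V$ to an orthogonal matrix $(V,V')$ and include $AV'$ in $\zeta$. Since $AV'$ is bounded, in both cases the law of $(M,\zeta)$ is at most $L\cdot\mathrm{Leb}\otimes\pi$, for suitable $L$ and $\pi$. We regard $\Xi$ as a convex set of pairs $(M,\zeta)$.

Fix $\zeta^1,\dots,\zeta^N$, and let $K$ be the section of $\Xi$ at their mean. By Proposition 2.1, $K$ satisfies the hypothesis of Theorem 2.1. Call a tuple $(M^1,\dots,M^N)$ admissible if $(M^i,\zeta^i)\in\Xi$ for all $i$. The mean $\hat M$ of such a tuple lies in $K$.

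For fixed $\hat M$, let $E_i$ be the set of $i$th entries of admissible tuples with mean $\hat M$. Take two such tuples, with $i$th entries $M^i$ and $M'^i$, and exchange these entries. The new tuples are admissible, and their means are $\hat M\pm(M'^i-M^i)/N$. Hence

$$
E_i-E_i\subset N\,W(\hat M),\qquad\text{so}\qquad \operatorname{vol}E_i\le N^{pq}\operatorname{vol}W(\hat M).
$$

Use $(M^1,\dots,M^{N-1},\hat M)$ as variables, with Jacobian $N^{pq}$. The admissible tuples with $\rho(\hat M)>2/\varepsilon$ have volume at most

$$
N^{pqN}\int_{\{\hat M\in K:\ \rho(\hat M)>2/\varepsilon\}}\big(\operatorname{vol}W(\hat M)\big)^{N-1}d\hat M\le(CN^{lm})^N\psi_N(\varepsilon).
$$

Multiply by $L^N$, integrate against $\pi^{\otimes N}$, and take $\varepsilon$ proportional to $1/t$. □

Put $d=m$ if $\kappa=0$ and $d=\kappa$ otherwise. The following is immediate.

**Corollary 3.1.** *Let Assumptions 2.1–2.3 hold. Then $\sup_{x\in X}|\theta(x,\xi)|$ has all moments of order below $(d+1)/(2\chi)$. The estimator $\hat\nu_N$ has all moments of order below $\alpha_N/2$ if $\kappa=0$, and below $\min\{\alpha_N,\beta_N\}/\chi$ if $\kappa\ge1$.*

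Our examples use matrices with positive definite symmetric part. For $k\ge1$, let $v_0=\mathbf 1/\sqrt k\in\mathbb R^k$ and $\Pi=I-v_0v_0^T$. For small $\gamma>0$, define the open convex set

$$
\mathcal A_k=\{S+T:\ S=S^T\succ0,\ T=-T^T,\ \|S-\Pi\|<\gamma,\ \|T\|<\gamma\}.
$$

Its elements are nonsingular. Put $\varphi(A_0)=v_0^TA_0^{-1}v_0$.

**Lemma 3.1.** *If $\gamma$ is small enough, then $A_0^{-1}v_0>0$ and $A_0^{-T}v_0>0$ for all $A_0\in\mathcal A_k$. Moreover, for each $N$ there is $c_N>0$ such that the mean $\hat A_0$ of $N$ independent uniform elements of $\mathcal A_k$ satisfies*

$$
\mathbb P(\varphi(\hat A_0)>t)\ge c_Nt^{-N(k+1)/2}\qquad\text{for all large }t.
$$

**Proof.** Let $y=A_0^{-1}v_0$. Then $\varphi=v_0^Ty=y^TSy>0$. Also $\Pi y=\Pi(\Pi-A_0)y$, so $|\Pi y|\le2\gamma|y|$. Thus $y/|y|$ is close to $v_0$, which gives $y>0$ and $|y|\le2\varphi$. The same argument applies to $A_0^T$.

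Next, suppose that a unit vector $v$ satisfies

$$
|v-v_0|\le\tfrac14,\qquad v^TSv\le3\varepsilon,\qquad |Tv|\le\sqrt\varepsilon. \tag{3.3}
$$

Then $|A_0^Tv|\le C\sqrt\varepsilon$. Write $y=\tau v+u$ with $u\perp v$. Since $u^TSu\ge|u|^2/2$, we have

$$
|u|\le C\big(|S^{1/2}y|+|\tau|\,|S^{1/2}v|\big)\le C(\sqrt\varphi+\sqrt\varepsilon\,\varphi).
$$

Consequently

$$
\tfrac12\le v^Tv_0=\tau\,v^TSv+(A_0^Tv)^Tu\le C(\varepsilon\varphi+\sqrt{\varepsilon\varphi}),
$$

and hence $\varphi\ge1/(C\varepsilon)$.

It remains to bound from below the probability of (3.3) for the sample mean. Let $\sigma_i$ be the least eigenvalue of the $i$th symmetric part $S_i$, and let $v_i$ be its unit eigenvector near $v_0$. The map from a symmetric matrix to this pair is a smooth submersion near $\Pi$, with derivative $\Delta\mapsto(v_0^T\Delta v_0,-\Pi\Delta v_0)$ at $\Pi$. So $(\sigma_i,v_i)$ has a density bounded below near $(0,v_0)$ on the side $\sigma_i>0$.

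Consider the event that $|v_1-v_0|\le\frac14$ and that, for all $i$, $\sigma_i\le\varepsilon$ and $|v_i-v_1|\le\sqrt\varepsilon$. Its probability is at least a constant times $\varepsilon^{N+(N-1)(k-1)/2}$. On this event $v_1^TS_iv_1\le3\varepsilon$ for all $i$.

The mean $\hat T$ of the skew parts is independent of the $S_i$. Its density is orthogonally invariant and bounded below near $0$. Since $T\mapsto Tv_1$ maps the skew matrices onto $v_1^\perp$, the conditional probability that $|\hat Tv_1|\le\sqrt\varepsilon$ is at least a constant times $\varepsilon^{(k-1)/2}$. The product of the two bounds has order $\varepsilon^{N(k+1)/2}$. □

**Theorem 3.2.** *Let $l>m\ge1$, $0\le\kappa\le m$ and $N\ge1$. There is an instance satisfying Assumptions 2.1–2.3 such that, for some $c_N>0$ and all large $t$,*

$$
\mathbb P(\theta(0,\hat\xi_N)>t^\chi)\ge c_Nt^{-\alpha_N}.
$$

*If $\kappa\ge1$, there is also an instance with $\mathbb P(\theta(0,\hat\xi_N)<-t^\chi)\ge c_Nt^{-\beta_N}$. In these instances $X=\{0\}$, $g=0$, the data $\zeta$ are deterministic, and $A$ is uniform on a bounded open convex set.*

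**Proof.** Take $B=0$. Below, $A_1$ and $E$ denote blocks of the appropriate sizes with entries uniform on $(1,2)$. All blocks are independent. In each case we check that $\theta$ is finite on the whole open convex set, which gives Assumption 2.3.

For the upper tail, let $c=v_0\in\mathbb R^m$. Let $G$ be an orthogonal projection of nullity $\kappa$, with $v_0$ in its range if $\kappa<m$.

*Upper tail, $N=1$.* Use the constraints $A_0y\ge v_0$ and $A_1y\ge0$, with $A_0$ uniform on $\mathcal A_m$. The point $A_0^{-1}v_0>0$ is feasible. Multiplying the first block by $A_0^{-T}v_0>0$ shows that every feasible $y$ satisfies $v_0^Ty\ge\varphi(A_0)$. Thus $\theta\ge\varphi(A_0)$, and $\theta\ge\varphi(A_0)^2/2$ if $\kappa<m$. Lemma 3.1 gives the claim.

*Upper tail, $N\ge2$.* Use the constraints $a^Ty\ge1$, $A_0y\ge0$ and $A_1y\ge0$. Here $A_0$ is uniform on $\{\|A_0-I\|<\gamma\}$, and $a$ is uniform on $\{0<v_0^Ta<1,\ |\Pi a|<1\}$. Large multiples of $v_0$ are feasible. Every feasible $y$ satisfies $y\ge-\gamma|y|\mathbf 1$, so for small $\gamma$,

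$$
v_0^Ty\ge\frac{|y|}{2\sqrt m}\ge\frac1{2\sqrt m\,|a|}.
$$

Hence $\theta\ge|a|^{-\chi}/C$. The sample mean satisfies $|\hat a|\le2\varepsilon$ whenever $v_0^Ta^i\le\varepsilon$ for all $i$ and $|\Pi\hat a|\le\varepsilon$. This event has probability at least a constant times $\varepsilon^{N+m-1}$.

*Lower tail.* Write $y=(y',y'')\in\mathbb R^\kappa\times\mathbb R^{m-\kappa}$, with $v_0\in\mathbb R^\kappa$. Minimize $-v_0^Ty'+\frac12|y''|^2$ subject to

$$
-A_0y'+Ey''\ge-v_0,\qquad A_1y\ge0,
$$

where $A_0$ is uniform on $\mathcal A_\kappa$. The point $y=0$ is feasible. The multiplier $(A_0^{-T}v_0,0)$ solves the second system in (2.1), so $\theta$ is finite. If $\kappa=m$, the feasible point $A_0^{-1}v_0$ gives $\theta\le-\varphi(A_0)$. If $\kappa<m$, the feasible point $\varphi(A_0)\cdot(A_0^{-1}v_0,e_1)$ gives $\theta\le-\varphi(A_0)^2/2$. Apply Lemma 3.1 again. □

**Remark 3.1.** *Almost sure solvability of single scenarios cannot replace Assumption 2.3. In the first example above, take $A_0$ uniform on the set $\{\|A_0-\Pi\|<\gamma,\ \det A_0>0\}$. Then*

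$$
\varphi(A_0)=\frac{v_0^T\operatorname{adj}(A_0)v_0}{\det A_0},
$$

*and the numerator is close to $1$. As before, $A_0^{-1}v_0$ and $A_0^{-T}v_0$ are positive, so $\varphi(A_0)\le\theta<\infty$ almost surely. The determinant has nonzero gradient at $\Pi$, so $\mathbb P(\theta>t)\ge1/(Ct)$ for large $t$. Thus Assumptions 2.1 and 2.2 hold and the second stage is almost surely solvable, but $\mathbb E\theta=+\infty$ in every dimension.*

## 4 Asymptotic behaviour of the two SAA estimators

We begin with the classical estimator. Let $S^*$ be the solution set of (1.1).

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and suppose $d\ge4\chi$. Then*

$$
\sqrt N(\tilde\nu_N-\nu^*)\xrightarrow{d}\min_{x\in S^*}\mathbb G(x),
$$

*where $\mathbb G$ is a centered continuous Gaussian process with the covariance of $\theta(\cdot,\xi)$. For every $l>m$ and $\kappa$ with $d<4\chi$, there is an instance satisfying the assumptions for which $\sqrt N(\tilde\nu_N-a_N)$ is not tight for any constants $a_N$. If $d<2\chi$, the instance can be chosen with $\mathbb E|\theta(x,\xi)|=\infty$.*

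**Proof.** If $d\ge4\chi$, Corollary 3.1 gives a square integrable envelope for the class $\{\theta(x,\cdot):x\in X\}$. The set $\{(x,\xi,t):t<\theta(x,\xi)\}$ is semialgebraic by the Tarski–Seidenberg theorem. Hence the subgraphs form a Vapnik–Chervonenkis class [11]. Continuity in $x$ makes the class pointwise measurable.

A pointwise measurable VC-subgraph class with a square integrable envelope is Donsker [12, Theorems 2.5.2 and 2.6.7]. The mean function is continuous by dominated convergence, so the empirical process converges to $\mathbb G$ in $C(X)$. The minimum functional on $C(X)$ is Hadamard directionally differentiable at $g+\mathbb E\theta(\cdot,\xi)$, with derivative $h\mapsto\min_{S^*}h$ (see the proof of [10, Theorem 5.7]). The delta theorem [10, Theorem 7.59] gives the limit.

If $d<4\chi$, Theorem 3.2 with $N=1$ gives an instance in which $\theta(0,\xi)$ has infinite variance. Its absolute mean is also infinite if $d<2\chi$. In this instance $\tilde\nu_N$ is a sample mean. Let $\phi$ be the characteristic function of $\theta(0,\xi)$. Tightness would give $s>0$ with $|\phi(s/\sqrt N)|^N\ge\frac12$ for all $N$. Then $N(1-|\phi(s/\sqrt N)|^2)$ would be bounded. By Fatou's lemma, the difference of two independent copies of $\theta(0,\xi)$ would be square integrable, which is a contradiction. □

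Corollary 3.1 and Theorem 4.1 together prove the table in Section 1.

We now return to $\hat\nu_N$. Write $\hat\nu_N=\nu(\hat\xi_N)$, where

$$
\nu(\xi)=\inf\big\{g(x)+c^Ty+\tfrac12y^TGy:\ x\in X,\ Ay+Bx\ge b\big\}. \tag{4.1}
$$

The appropriate centering is $\nu_0=\nu(\mathbb E\xi)$. This is the centering that arises in the proof of [14, Theorem 4.2], and in general it differs from $\nu^*$. Define

$$
\Phi(x,y,\lambda;\xi)=c^Ty+\tfrac12y^TGy+\lambda^T(b-Ay-Bx),
$$

which is linear in $\xi$. In the next theorem, convergence in distribution is obtained by the min-max and delta argument of [14]. The new assertion is convergence of the moments.

**Theorem 4.2.** *Let Assumptions 2.1–2.3 hold. Suppose that at $\xi=\mathbb E\xi$, problem (4.1) has a strictly feasible point and a nonempty bounded solution set $\mathcal S$. Let $\Lambda^*$ be its set of multipliers. Let $Z$ be a centered Gaussian vector with the covariance of $\xi$, and put*

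$$
\Omega=\min_{(x,y)\in\mathcal S}\ \max_{\lambda\in\Lambda^*}\Phi(x,y,\lambda;Z).
$$

*Then $\sqrt N(\hat\nu_N-\nu_0)\xrightarrow{d}\Omega$, and for every positive integer $j$,*

$$
\mathbb E\big[\big(\sqrt N(\hat\nu_N-\nu_0)\big)^j\big]\to\mathbb E\,\Omega^j .
$$

*In particular, the bias relative to $\nu_0$ is $\mathbb E\Omega/\sqrt N+o(N^{-1/2})$, and the mean squared error is $\mathbb E\Omega^2/N+o(N^{-1})$.*

**Proof.** We work in the linear space of data with $G=G^T$ and $GV=0$. In this space $G\succeq0$ near $\mathbb E\xi$. The strictly feasible point remains uniformly strictly feasible nearby.

For data near $\mathbb E\xi$, the feasible points whose cost is at most that of the strictly feasible point are uniformly bounded. Otherwise, normalizing and passing to the limit would give $u\ne0$ with $Gu=0$, $Au\ge0$ and $c^Tu\le0$ at the mean data. This contradicts the boundedness of $\mathcal S$. Uniform strict feasibility then bounds the multipliers as well.

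Hence, on a neighborhood $\mathcal U$ of $\mathbb E\xi$ and for a large constant $R$,

$$
\nu(\xi)=\min_{x\in X,\ |y|\le R}\ \max_{\lambda\ge0,\ |\lambda|\le R}\ g(x)+\Phi(x,y,\lambda;\xi).
$$

The saddle set at $\mathbb E\xi$ is $\mathcal S\times\Lambda^*$. This formula shows that $\nu$ is Lipschitz on $\mathcal U$. By the minimax perturbation theorem [10, Theorem 7.24], its directional derivative at $\mathbb E\xi$ in the direction $\Delta$ is $\min_{\mathcal S}\max_{\Lambda^*}\Phi(\cdot\,;\Delta)$. Since $\nu$ is Lipschitz, this is a Hadamard derivative. The delta theorem gives convergence in distribution.

It remains to show that every absolute moment of $\sqrt N(\hat\nu_N-\nu_0)$ is bounded for large $N$. On the event $\{\hat\xi_N\in\mathcal U\}$, this variable is at most $C\sqrt N|\hat\xi_N-\mathbb E\xi|$ in absolute value, and the latter has bounded moments. By Hoeffding's inequality [3], the complementary event has probability at most $Ce^{-N/C}$.

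For $N\ge3$ we have $\alpha_N\ge N$, and $\beta_N\ge N$ if $\kappa\ge1$. So Theorem 3.1 gives

$$
\mathbb P(|\hat\nu_N|>t^2)\le(CN^{lm}/t)^N,\qquad t\ge C .
$$

Integrating, we obtain $\mathbb E|\hat\nu_N|^{2j}\le C_jN^{4jlm}$ for $N>4j$. By the Cauchy–Schwarz inequality, the complementary event contributes at most a polynomial in $N$ times $e^{-N/(2C)}$ to the $j$th absolute moment. All powers are therefore uniformly integrable for large $N$, and the moments converge. □

## 5 Conclusion

Under Assumptions 2.1 and 2.2, almost sure solvability of the averaged second stage problems guarantees a definite number of moments, and we have determined that number for every sample size. This yields exact dimension thresholds for the classical SAA limit theorem. With regularity at the mean, it also yields the asymptotic bias and mean squared error of the averaged-data estimator.

Three questions remain. First, we do not know whether the logarithm in (3.1) for $N=2$ is necessary, although it does not affect the critical order of the moments. Second, Remark 3.1 shows that solvability for $N=1$ alone is not enough for general supports, and we do not know whether solvability for $N=2$ alone is. Third, condition A2 excludes Hessians that approach a drop in rank, and the lower tail for such Hessians requires a separate analysis.
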